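# Minimax Optimal Sample Complexity of Markov Equilibria in Acyclic Games with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes are needed to learn an $\varepsilon$-approximate Markov coarse correlated equilibrium (CCE) of a tabular general-sum Markov game. Let $H$ be the horizon, $S$ the total number of states, and $A$ the largest number of actions of one player. The best known bound that is not exponential in the number of players is $\widetilde O(H^4S^2A/\varepsilon^2)$, while the known lower bound is $\Omega(H^2SA/\varepsilon^2)$. The analogous extra factor $S$ was recently removed for adversarial Markov decision processes. We prove that it cannot be removed in games.

For acyclic games and small $\varepsilon$, the minimax sample complexity is $\widetilde\Theta(H^3S^2A/\varepsilon^2)$. If transitions may not skip layers, we prove the lower bound $\widetilde\Omega(H^2S^2A/\varepsilon^2)$. Both lower bounds hold with logarithmically many players and for every $A\ge2$. Hence Markov equilibria are polynomially harder to learn than history-dependent ones, and online access is polynomially weaker than a simulator. In our hard games, each state becomes easy to reach only after the learner has solved a new problem at full accuracy.

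## 1 Introduction

A Markov game is a Markov decision process (MDP) in which several players act at once and each has its own reward. We consider episodic tabular games whose transitions and rewards are unknown. The players interact with the game from a fixed initial state and must then output an approximate CCE. We ask for a *Markov* CCE, whose distribution over joint actions depends only on the current state.

A basic model of interaction with other agents is the adversarial MDP, in which they control the losses but not the transitions. There, the algorithm of Jin et al. (2020) reaches average regret $\varepsilon$ after $\widetilde O(H^2S^2A/\varepsilon^2)$ episodes. Li and Tsuchiya (2026) reduced this to the optimal $\widetilde O(H^2SA/\varepsilon^2)$, up to a burn-in term. Their algorithm needs the transitions only to a fixed relative accuracy, so discovering the environment is a one-time cost that does not multiply $1/\varepsilon^2$.

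The same gap appears when the other agents also control the transitions. The best bounds for Markov CCE are quadratic in $S$ (Cui et al., 2023; Wang et al., 2023), and the lower bound is linear. These algorithms too need their exploration policies to be only roughly right. Moreover, linear dependence is attainable with a simulator, and also if the output may depend on the history. This suggests the following question.

> *Can a Markov CCE be learned online with a number of episodes that is linear in $S$ and not exponential in the number of players?*

**Table 1.** Episodes or simulator calls needed to learn an $\varepsilon$-CCE with $m$ players, without logarithmic factors. Earlier bounds are rewritten for $S/H$ states per layer.

| Reference | Bound | Access | Output |
|---|---|---|---|
| Jin et al. (2021), Song et al. (2022) | $H^4SA/\varepsilon^2$ | online | non-Markov |
| Li et al. (2022) | $H^3SmA/\varepsilon^2$ | simulator | Markov |
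| Daskalakis et al. (2023) | $\mathrm{poly}(H)S^3A/\varepsilon^3$ | online | Markov |
| Cui et al. (2023), Wang et al. (2023) | $H^4S^2A/\varepsilon^2$ | online | Markov |
| **This work** | $H^3S^2A/\varepsilon^2$ | online | Markov |
| Lower bound (Domingues et al., 2021) | $H^2SA/\varepsilon^2$ | online | any |
| **Lower bound, layered games** | $H^2S^2A/\varepsilon^2$ | online | Markov |
| **Lower bound, acyclic games** | $H^3S^2A/\varepsilon^2$ | online | Markov |

### 1.1 Contributions of this paper

The answer is no. We show that the sample complexity for acyclic games is

$$\widetilde\Theta\left(H^3S^2A/\varepsilon^2\right).$$

The upper bound holds for every accuracy and every number of players. The lower bound holds once $\varepsilon$ is quasi-polynomially small in $S$, and it uses $O(\log(SA/\varepsilon))$ players. It applies even to a centralized learner that sees all rewards and has unlimited computation. To our knowledge, it is the first lower bound for this problem that exceeds the single-agent one. For layered games, our two bounds match in $S$, $A$, and $\varepsilon$ and differ by one factor of $H$.

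The lower bound rests on two ideas. The first is that a Markov policy can be inspected without being learned. Some players may send the episode to a given state with tiny probability. Such visits are too rare for the learner to solve that state. However, the policy cannot distinguish them from ordinary visits, so the equilibrium actions of these players reveal which states it has solved. The game uses this information to pose a new hard problem, whose solution directs the episode to an unsolved state. Thus only a policy that solves all of these states can be an equilibrium.

The second idea deals with ties. A learner can make players indifferent on purpose and mix over many hard problems, so that none of them has to be solved. We prevent this by compressing the learner's progress into one number, whose rounding has at most two possible values.

For the upper bound, we combine the policy-replay scheme of earlier work with a bandit learner whose error depends only on the variance under the policy actually played. This saves a factor of $H$.

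## 2 Related work

For adversarial MDPs with unknown transitions and bandit feedback, Kulkarni et al. (2026) obtained the optimal dependence on $S$. Li and Tsuchiya (2026) and Zhang (2026) obtained the minimax rate.

In Markov games, model-based methods pay for every joint action (Liu et al., 2021). V-learning avoids this cost but returns a history-dependent policy in general-sum games (Bai et al., 2020; Jin et al., 2021; Song et al., 2022; Mao and Başar, 2023). Daskalakis et al. (2023) gave the first online algorithm for Markov CCE without this cost, and Cui et al. (2023) and Wang et al. (2023) improved its rate. The outer loop of our algorithm follows these three works. Foster et al. (2023) prove hardness for the different goal of independent no-regret learning.

Variance-based bonuses were used for MDPs by Azar et al. (2017) and for games with a simulator by Li et al. (2022). Our bandit learner uses the log-barrier analysis of Wei and Luo (2018). The binned bonus of Jin et al. (2023) turns it into a high-probability bound of the kind obtained by Lee et al. (2020).

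Using players to carry out a computation, and coping with their indifference, goes back to computational hardness proofs for equilibria (Daskalakis et al., 2009). Our chain of secrets resembles a proof of sequential work (Mahmoody et al., 2013). Our two-valued rounding is in the spirit of list replicability (Chase et al., 2023).

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\widetilde O$, $\widetilde\Omega$, $\widetilde\Theta$ hide polylogarithmic factors.

**Episodic tabular Markov games.** There are $m$ players, and player $i$ has $A_i\le A$ actions. There are at most $S$ states, divided into nonempty layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. When the joint action $a$ is taken in state $s$, player $i$ receives $r_i(s,a)\in[0,1]$, and the next state is drawn from $P(\cdot\mid s,a)$.

In an *acyclic* game, each transition leads to a later layer or ends the episode. A *layered* game is the special case in which each transition leads to the next layer and the episode ends after layer $H$. The learner knows neither $P$ nor $r$, and every episode starts at $s_1$.

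**Markov equilibria.** A Markov policy $\pi$ assigns a distribution $\pi(s)$ over joint actions to each state. We write $V_i^\pi$ and $Q_i^\pi$ for the value functions of player $i$, which vanish at termination, and $q^\pi(s)$ for the probability of visiting $s$. Let $V_i^{\dagger,\pi}$ be the largest value that player $i$ can obtain with an independent policy while the others follow $\pi$. The policy $\pi$ is an *$\varepsilon$-Markov CCE* if

$$V_i^{\dagger,\pi}(s_1)-V_i^\pi(s_1)\le\varepsilon\qquad\text{for all }i\in[m].$$

We use the standard performance difference identity

$$V_i^{\pi'}(s_1)-V_i^\pi(s_1)=\sum_sq^{\pi'}(s)\left(\mathbb E_{a\sim\pi'(s)}Q_i^\pi(s,a)-V_i^\pi(s)\right).\tag{1}$$

## 4 Algorithm

Algorithm 1 runs in rounds. Each round builds a new Markov policy by backward induction and uses the policies of the earlier rounds to reach the states.

**Algorithm 1: Backward induction with policy replay**

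*Require:* $\iota=\lceil c_0\log(2mSAH/(\varepsilon\delta))\rceil$ for a large universal constant $c_0$, $\eta=\varepsilon/(480H^2)$, $N=\lceil800A\iota^3/(\eta\varepsilon)\rceil$, and $R=2S\iota$.

For $k=1,\dots,R$:

1. For $h=H,\dots,1$:
   - Start a new local learner for each player at each $s\in\mathcal S_h$.
   - For each $j<k$, run $N$ episodes that follow $\pi^j$ outside layer $h$. At a state $s\in\mathcal S_h$, the local learners choose the joint action $a$. Player $i$ gives its learner the reward $r_i(s,a)+\overline V_i^k(s')$, where $s'$ is the next state.
   - Define $\pi^k$ and $\overline V_i^k$ on $\mathcal S_h$ by (3).
2. Run $\pi^k$ for $N$ episodes, and let $\widehat V_i^k$ be the average return of player $i$.

Return the policy $\pi^k$ that minimizes $\max_i(\overline V_i^k(s_1)-\widehat V_i^k)$.

### 4.1 Local learners

Fix a player $i$, a state, and a round. At the $t$-th visit, the learner draws $a_t\sim p_t$ and receives $Y_t\in[0,H]$. The distribution $p_1$ is uniform. Let $\bar Y_t$ be the mean of $Y_1,\dots,Y_t$, with $\bar Y_0=0$, and put $y_t=\eta(Y_t-\bar Y_{t-1})$.

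Call the intervals $(2^{-j},2^{1-j}]$ *bins*. Set $\beta_t(b)=1/4$ if the bin of $p_t(b)$ contains at most $8\iota$ of the terms $p_1(b),\dots,p_t(b)$, and set $\beta_t(b)=0$ otherwise. The update is

$$g_t(b)=\frac{\mathbb 1\{a_t=b\}(y_t+y_t^2)+\beta_t(b)}{p_t(b)},\qquad p_{t+1}=\arg\max_p\left\{\langle p,g_t\rangle-\mathcal D(p,p_t)\right\}.\tag{2}$$

Here $\mathcal D$ is the Bregman divergence of $-\sum_b\log p(b)$. The maximum is over distributions whose entries are at least $1/(A_iRN)$.

### 4.2 Policies and optimistic values

Suppose that $s\in\mathcal S_h$ is visited $n\ge1$ times while layer $h$ is processed. Let $p_{t,i}$ be the distributions of player $i$, and let $\bar Y_n$ and $\widehat\sigma^2=\frac1n\sum_t(Y_t-\bar Y_n)^2$ refer to that player's learner. We set

$$\pi^k(s)=\frac1n\sum_{t=1}^n\bigotimes_{i=1}^mp_{t,i},\qquad\overline V_i^k(s)=\min\left\{H-h+1,\ \bar Y_n+8\eta\widehat\sigma^2+\frac{6A\iota^2}{\eta n}\right\}.\tag{3}$$

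If $n=0$, then $\pi^k(s)$ is uniform and $\overline V_i^k(s)=H-h+1$. At termination, $\overline V_i^k=0$.

## 5 Sample complexity guarantees

**Theorem 5.1.** *For every acyclic game, $\varepsilon\in(0,H]$, and $\delta\in(0,1)$, Algorithm 1 uses $O(H^3S^2A\iota^5/\varepsilon^2)$ episodes and returns an $\varepsilon$-Markov CCE with probability at least $1-\delta$.*

**Theorem 5.2.** *There is a universal constant $c$ such that the following holds. Let $\Lambda=\log(SA/\varepsilon)$, and suppose that*

$$A\ge2,\qquad c\log S\le H\le S/c,\qquad m\ge c\Lambda,\qquad\log(1/\varepsilon)\ge c\log^3(S\Lambda).$$

*For every algorithm that uses at most $H^3S^2A/(c\Lambda^5\varepsilon^2)$ episodes, there is an acyclic game on which it returns an $\varepsilon$-Markov CCE with probability at most $1/10$.*

*For every algorithm that uses at most $H^2S^2A/(c\Lambda^4\varepsilon^2)$ episodes, there is such a game that is layered and has at most $S/H$ states in each layer.*

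Take $A=2$, $H=\Theta(\log S)$, and both $m$ and $\log(1/\varepsilon)$ of order $\log^3S$. Theorem 5.2 then excludes every bound of the form

$$\mathrm{poly}(H,m,A,\log(1/\varepsilon))\,S^{2-\gamma}/\varepsilon^2+\mathrm{poly}(H,S,m,A)/\varepsilon,\qquad\gamma>0.$$

The first two rows of Table 1 have this form, which gives the two separations stated in the abstract. The lower bound also covers Markov correlated and Nash equilibria, since they are CCE.

### 5.1 Proof sketch

**Upper bound.** The values $\overline V_i^k$ dominate all deviations, so it suffices to sum the bonuses along $\pi^k$. By the law of total variance, this sum is $\widetilde O(\eta H^2+\frac A\eta\sum_sq^{\pi^k}(s)/n(s))$, where $n(s)$ counts the visits to $s$. In some round the earlier policies cover $\pi^k$, and the last sum is then $\widetilde O(1/N)$. The details are in Appendices A and B.

**Lower bound.** The game has $\widetilde\Theta(S)$ states called *vaults*, and $\Theta(S)$ *work states* arranged in $L=\Theta(H)$ layers. In both kinds of state, a team of players has a weak incentive to play a secret password. Finding one password takes $\widetilde\Omega(H^2A/\varepsilon^2)$ visits. A work state is visited with probability $O(1/S)$, so a password there costs $\widetilde\Omega(H^2SA/\varepsilon^2)$ episodes.

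Progress is measured by a *level*. Vault $j$ certifies level $j(L+1)$. A work state that is shown a certificate of some level poses a problem whose password certifies a slightly higher level. The initial state grants access to vault $j$ only when it is shown level $j(L+1)$.

Suppose that an equilibrium solves exactly the first $j$ vaults. The players' incentives force them to carry the certificate through the work layers and to raise it on the way. The initial state then opens vault $j+1$, so the equilibrium must solve that vault too. Hence every equilibrium contains the last password (Lemma D.2). The learner, however, has to climb $\widetilde\Theta(HS)$ levels one problem at a time (Appendix E).

## 6 Conclusion

The extra factor $S$ is avoidable when other agents control only the losses, and unavoidable for Markov equilibria when they also control the transitions. Three questions remain open. One is the last factor of $H$ for layered games. Another is the complexity for larger $\varepsilon$ or a constant number of players. The third is the optimal rate for two-player zero-sum games, to which our lower bound does not apply.

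## A Concentration Inequalities and High-Probability Events

For a local learner, let $\mathbb E_t$ condition on the history before the actions of its $t$-th visit. Define

$$\mu_t(b)=\mathbb E_t[y_t\mid a_t=b],\qquad\Delta_t(b)=\mu_t(b)-\frac{\mathbb 1\{a_t=b\}(y_t+y_t^2)}{p_t(b)}.$$

Note that $|y_t|\le\eta H\le1/480$. For large $c_0$ we have $\iota\ge\log_2(2ARN)$, so at most $\iota$ bins occur. Let $n_k(s)$ be the number of visits used in (3) in round $k$.

**Lemma A.1.** *With probability at least $1-\delta$, the following hold for all rounds, states, and players.*

1. *For each action $b$ and bin $(\nu,2\nu]$, the sum of $\Delta_t(b)$ over the visits with $p_t(b)$ in that bin is at most $\iota/\nu$.*
2. *For each integer $c\in[0,H]$, the variables $x_t=\eta(Y_t-c)$ satisfy $\sum_t(x_t+8x_t^2)\le\sum_t\mathbb E_t[x_t+10x_t^2]+\iota$.*
3. *$n_k(s)\ge\frac N2\sum_{j<k}q^{\pi^j}(s)-\iota$.*
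4. *$|\widehat V_i^k-V_i^{\pi^k}(s_1)|\le\varepsilon/4$.*

*Proof.* We use Ville's inequality: if $\mathbb E_te^{Z_t}\le1$ for all $t$, then some partial sum of the $Z_t$ exceeds $\iota$ with probability at most $e^{-\iota}$.

For item 1, let $\theta=\nu/p_t(b)\le1$. We have $e^{-\theta(y+y^2)}\le e^{-\theta y-\theta^2y^2}\le1-\theta y$ for $|y|\le1/2$. Hence $\mathbb E_te^{\nu\Delta_t(b)}\le e^{\nu\mu_t(b)}(1-\nu\mu_t(b))\le1$.

Item 2 follows from $e^{x+8x^2}\le1+x+10x^2$ for $|x|\le1/24$. Item 3 follows from $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for a Bernoulli variable $X$. Item 4 is Hoeffding's inequality. The number of events is polynomial in $m,S,A,H,\iota$, so a union bound applies for large $c_0$. ∎

## B Proof of Theorem 5.1

We work on the event of Lemma A.1. In the next two lemmas we fix a round and a player $i$, and write $\pi$, $\overline V$, and $n(s)$ without these indices.

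**Lemma B.1.** *For every state $s$, $\overline V(s)\ge V_i^{\dagger,\pi}(s)$.*

*Proof.* Consider the learner at a state with $n\ge1$ visits. In the bin $(\nu,2\nu]$, each $\Delta_t(b)$ is at most $1/(8\nu)$. Each of the first $8\iota$ bonuses $\beta_t(b)/p_t(b)$ in this bin is at least $1/(8\nu)$. Together with item 1, this shows that the bonuses cover the sum of the $\Delta_t(b)$ in every bin. Therefore

$$\sum_t\mu_t(b)\le\sum_tg_t(b)\qquad\text{for all }b.\tag{4}$$

Since $z_b=p_t(b)g_t(b)$ lies in $[-1/2,1/2]$,

$$\sup_{p>0}\{\langle p-p_t,g_t\rangle-\mathcal D(p,p_t)\}=\sum_b(-z_b-\log(1-z_b))\le\sum_bz_b^2\le3y_t^2+\frac12\sum_b\beta_t(b).$$

The usual mirror descent inequality thus gives, for every feasible $u$,

$$\sum_t\langle u,g_t\rangle\le\mathcal D(u,p_1)+\sum_t(y_t+4y_t^2)+\frac32\sum_{t,b}\beta_t(b).$$

Let $u$ mix the point mass at $b$ with weight $1/(RN)$ of the uniform distribution. Then $\mathcal D(u,p_1)\le A\iota$, and $\sum_t\mu_t(b)\le\sum_t\langle u,\mu_t\rangle+1$ because $n\le RN$. Also $\sum_{t,b}\beta_t(b)\le2A\iota^2$. By (4),

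$$\sum_t\mu_t(b)\le\sum_t(y_t+4y_t^2)+5A\iota^2.$$

The identity $n\widehat\sigma^2=\sum_t\frac{t-1}t(Y_t-\bar Y_{t-1})^2$ gives $\sum_ty_t^2\le\eta^2(2n\widehat\sigma^2+H^2)$. Dividing by $\eta n$ and cancelling the running means, we obtain

$$\frac1n\sum_t\mathbb E_t[Y_t\mid a_t=b]\le\bar Y_n+8\eta\widehat\sigma^2+\frac{6A\iota^2}{\eta n}.$$

The left side is the expectation of $r_i+\overline V(s')$ when player $i$ plays $b$ and the others follow $\pi(s)$. Since also $V_i^{\dagger,\pi}\le H-h+1$ on $\mathcal S_h$, the claim follows by backward induction. ∎

**Lemma B.2.** *It holds that*

$$\overline V(s_1)-V_i^\pi(s_1)\le60\eta H^2+\frac{14A\iota^2}\eta\sum_s\frac{q^\pi(s)}{\max\{n(s),1\}}.$$

*Proof.* Let $\overline Q(s)$ and $\sigma^2(s)$ be the mean and variance of $r_i(s,a)+\overline V(s')$ for $a\sim\pi(s)$. Put $e(s)=\max\{\overline V(s)-\overline Q(s),0\}$ and $E=\sum_sq^\pi(s)e(s)$. Telescoping gives $\overline V(s_1)-V_i^\pi(s_1)\le E$.

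Apply item 2 with the integer $c$ nearest to $\overline Q(s)$, and use $n\widehat\sigma^2\le\sum_t(Y_t-c)^2$. This yields

$$e(s)\le10\eta(\sigma^2(s)+1)+\frac{7A\iota^2}{\eta\max\{n(s),1\}},\tag{5}$$

which is trivial when $n(s)=0$. Next, $(r_i+\overline V(s'))^2\le\overline V(s')^2+2H$. Telescoping the squares gives

$$\sum_sq^\pi(s)\sigma^2(s)\le2H^2+\sum_sq^\pi(s)\left(\overline V(s)^2-\overline Q(s)^2\right)\le2H^2+2HE.$$

Summing (5) with weights $q^\pi(s)$ and using $20\eta H\le1/2$ proves the claim. ∎

*Proof of Theorem 5.1.* Define

$$u_k=\sum_s\frac{Nq^{\pi^k}(s)}{1+N\sum_{j<k}q^{\pi^j}(s)}.$$

By subadditivity of $\log(1+x)$ and telescoping, $\sum_k\log(1+u_k)\le S\log(1+RN)\le R/2$. Hence $u_k\le1$ in some round $k$.

By item 3, each denominator in $u_k$ is at most $5\iota\max\{n_k(s),1\}$. In this round, Lemma B.2 therefore gives, for all $i$,

$$\overline V_i^k(s_1)-V_i^{\pi^k}(s_1)\le60\eta H^2+\frac{70A\iota^3}{\eta N}\le\frac\varepsilon4.$$

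By item 4, the same difference is at most $3\varepsilon/4$ in the selected round. Lemma B.1 shows that the output is an $\varepsilon$-Markov CCE. The number of episodes is at most $R(HR+1)N$. ∎

## C Construction of the Hard Games

### C.1 Parameters, states, and secrets

Set

$$\kappa=\lceil20\Lambda\rceil,\quad d=\lceil\log_2(HS)\rceil,\quad M=100HS\kappa,\quad\lambda=M^{-4d-5},\quad\xi=M^{-3},$$

$$L=2\lfloor H/8\rfloor,\quad D=L+1,\quad K=2^d-1,\quad\bar K=K+6.$$

Two further integers are chosen in Appendix E: a width $W\ge1$ with $WL\le S$, and a number of vaults $J=2^{d'}-1$ with $3\le J\le S/8$. Put

$$H_0=H-L-d'-3,\qquad\alpha=200\kappa^2\varepsilon/H_0.$$

For large $c$, the assumptions of Theorem 5.2 give

$$\varepsilon\le\lambda^{2d+1},\quad H_0\ge H/2,\quad\alpha\le1/4,\quad JD+6L\le K,\quad\bar K\le M/30.$$

The states are as follows, in the order of their layers.

- The initial state $s_1$.
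- Work layers $X_L,X_{L-1},\dots,X_1$, with $W$ states each.
- A single state called the *hub*.
- Routing states $g_j^t$ for $j\in[J]$ and $t=d',\dots,1$. The states $g_j=g_j^{d'}$ are the *gates*. Their layer also contains the *relays* $u_0,\dots,u_J$.
- Vaults $v_j=g_j^0$ for $j\in[J]$.
- A *prize path* of $H_0$ consecutive states.

The game depends on the following independent uniform secrets. Each secret has a level.

| Secret | Range | Indices | Level |
|---|---|---|---|
| key $\chi_k$ | $\{0,1\}^\kappa$ | $0\le k\le\bar K$ | $k$ |
| work password $w_{x,l}$ | $[A]^\kappa$ | work states $x$, $0\le l\le K$ | $l+6$ |
| vault password $w_j$ | $[A]^\kappa$ | $j\in[J]$ | $jD$ |

Rewards that are not specified below are zero. Actions that are not mentioned have no effect. Any unassigned transition probability ends the episode.

### C.2 Players

There are at most $14\kappa$ players, and any further players are dummies. Players other than the solvers have two distinct actions, and their remaining actions duplicate the first.

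**Solvers and lotteries.** Teams $0$ and $1$ consist of $\kappa$ *solvers* each. Every solver receives reward $1$ in each state of the prize path. A team *hits* a password $w$ if its action vector $a$ equals $w$.

In a *lottery for $w$*, a coin is tossed with probability $1/2$. The coin shows heads with probability

$$\frac12+\frac\alpha\kappa\left|\{i:a(i)=w(i)\}\right|.\tag{6}$$

Heads leads to the prize path, and tails ends the episode.

**Committees.** A committee performs a binary search in a single step. It has $k\le d$ binary players, a scale $\omega\le1$, and tests $(\nu_i,\theta_i)$ for $1\le i<2^k$. Here $\nu_i$ is a distribution over later states and $\theta_i\in[0,1]$.

The *outcome* of the committee is the number in $\{0,\dots,2^k-1\}$ whose reflected Gray code is the string of actions. We use two properties of this code. Consecutive numbers differ in exactly one bit. The first $j-1$ bits determine an interval, and bit $j$ selects one of its halves.

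Let $i$ be the smallest element of the upper half offered to member $j$.

- If the member selects the upper half, the next state is drawn from $\nu_i$ with probability $\omega\lambda^j$. We call such a transition a *probe*.
- If the member selects the lower half, it receives the reward $\omega\lambda^j\theta_i$.

The probe probabilities of different players add up.

**Readers.** There are two reader groups, $0$ and $1$. Each has a level committee with $d$ members and $4\kappa$ bit readers indexed by $(e,i)\in\{0,1,2,3\}\times[\kappa]$.

A state may *display* a level $k$ to a group. Each member of the level committee then receives $k/\bar K$. Bit reader $(e,i)$ receives $\chi_k(i)$ if $k\equiv e\pmod4$, and $1/2$ otherwise. When a state displays *nothing*, these rewards are $0$ and $1/2$, respectively.

When a group *reads* a distribution $\nu$, its level committee uses the tests $(\nu,(i+1)/\bar K)$. Each bit reader acts as a one-member committee with the test $(\nu,1/2)$. All of them have scale $\lambda^d$.

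The group *hits* the key $\chi_k$ if the outcomes of the readers $(k\bmod4,\cdot)$ spell it. A level $l$ is *certified* if $l=0$ or the group hits a key of level at least $l$.

**Router and selector.** The router is a single player. The selector is a committee with $d'$ members, scale $1$, and the tests $(g_j,\frac12+\frac j{4J})$ for $j\in[J]$.

### C.3 Transitions and rewards

- **Vault $v_j$.** Team $0$ plays a lottery for $w_j$. If it hits $w_j$, the vault displays $jD$ to group $0$ and each selector member receives $1$. Otherwise the vault displays nothing to group $0$ and the router receives $1$.

- **Routing state $g_j^t$.** The router moves to $g_j^{t-1}$ or to $g^{t-1}_{\max\{1,j-2^{t-1}\}}$. Thus the vaults reachable from gate $g_j$ are exactly $v_1,\dots,v_j$.

- **Relay $u_j$.** If $j\ge1$, group $0$ reads $v_j$. The relay displays $jD$ to group $1$ if this level is certified, and nothing otherwise.

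- **Hub.** The selector acts. If its outcome is $j$, the next state is $u_j$ with probability $1-2\lambda$.

- **Work state $x\in X_t$.** Group $t\bmod2$ reads the uniform distribution on $X_{t-1}$, where $X_0$ consists of the hub. Let $l$ be the outcome of its level committee.
  - If $l$ is certified, team $l\bmod2$ plays a lottery for $w_{x,l}$. The state displays $l+6$ to the other group if the team hits this password, and $l$ otherwise.
  - If $l$ is not certified, the state displays nothing to the other group, and a fair coin replaces the coin (6).

- **Initial state.** Group $1$ reads the uniform distribution on $X_L$, with outcome $l$.
  - With probability $1/4$, the next state is a uniform work state.
  - With probability $1/4$, it is uniform among the hub and the relays.
  - If $l\ge D$ is certified, it is the gate $g_{\min\{J,\lfloor l/D\rfloor\}}$ with probability $1/4$.
  - Each gate also receives probability $\lambda$. These transitions count as probes.

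Three facts hold under every policy. An episode contains a probe with probability at most $M\lambda$. Every state where a committee acts is visited with probability at least $1/M$. Group $1$ earns nothing once the episode enters a gate.

## D Equilibria of the Hard Games

Fix the secrets and an $\varepsilon$-Markov CCE $\pi$. Let $\rho_j$ be the probability under $\pi(v_j)$ of hitting $w_j$, and put $\bar\rho_j=\min_{i\le j}\rho_i$.

The router can deviate to the route that minimizes the probability of a hit. Each gate is visited with probability at least $\lambda$, so

$$\bar\rho_j\le\mathbb P^\pi(\text{a vault password is hit}\mid\text{start at }g_j)\le\bar\rho_j+\varepsilon/\lambda.\tag{7}$$

We attach a number $z_i$ to each test of a committee at a given state.

- For the selector, $z_j=\bar\rho_j-\theta_j$.
- For readers, $z_i$ is their expected display reward at a state drawn from $\nu_i$, minus $\theta_i$. Here the display of the hub means that of the relay chosen by the selector.

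In all cases $z_{i+1}\le z_i-2/M$. Call an outcome $l$ *admissible* if $z_l>-1/M$ and $z_{l+1}<1/M$, where a condition with an index out of range is dropped. There is either one admissible outcome or two consecutive ones.

**Lemma D.1.** *At every state where a committee acts, its outcome is admissible with probability at least $1-2M^{-5}$.*

*Proof.* We first check that the value function $V^\pi$ of each member satisfies

$$\left|\mathbb E_{s\sim\nu_i}V^\pi(s)-\theta_i-z_i\right|\le\frac1{2M}.\tag{8}$$

For the selector, this follows from (7). A reader receives the display, and any later reward requires a probe. The hub fails to reach a relay with probability $2\lambda$. The error for a reader is therefore at most $(HM+2)\lambda$.

Next, fix the actions of everyone except member $j$. Switching this member from the lower half to the upper half changes its $Q^\pi$-value by

$$\omega\lambda^j\left(\mathbb E_{s\sim\nu_i}V^\pi(s)-\theta_i\right)\pm M\omega\lambda^{j+1}.\tag{9}$$

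The error term has two sources. The probes of later members have total probability at most $2\omega\lambda^{j+1}$ and value at most $H$. A selector member also changes the relay, whose value to it is at most $10\kappa\lambda^{d+1}$. The remaining effects concern displays to the other group, lotteries, and the move from $s_1$ to a gate. None of these is worth anything to the acting reader.

Call a string *good* if it is a prefix of the code of an admissible outcome. Let $e_j$ be the largest probability, over the states where the committee acts, that the first $j$ bits are not good. Let $f_j(s)$ be the probability at $s$ that the first $j-1$ bits are good but the first $j$ are not. Then $e_0=0$ and $e_j\le e_{j-1}+\max_sf_j(s)$.

We define a deviation of member $j$ at each such state.

*Case 1: all admissible outcomes have the same bit $j$.* The member plays this bit. After a good prefix, it selects a half that contains an admissible outcome, and the other half contains none.

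Suppose that it selects the upper half, which starts at $i$. Then $z_i>-1/M$ by monotonicity. Since $i-1$ is not admissible, in fact $z_i\ge1/M$. Symmetrically, $z_i\le-1/M$ if it selects the lower half. By (8), this bit beats the other one by at least $\omega\lambda^j/(2M)$ in the main term of (9).

*Case 2: two admissible outcomes differ in bit $j$.* They agree in all other bits. So there is only one good prefix of length $j-1$, and $f_j(s)=0$. The member plays the bit favored by the main term of (9) after this prefix.

In both cases, the expected change in the $Q^\pi$-value at $s$ is at least

$$\omega\lambda^j\left(\frac{f_j(s)}{2M}-He_{j-1}-M\lambda\right).$$

At all other states the member's action has no effect. Apply (1), using that each relevant state has probability at least $1/M$ and that the visitation probabilities sum to at most $H$. This gives

$$\frac{\max_sf_j(s)}{2M^2}\le H(He_{j-1}+M\lambda)+\frac\varepsilon{\omega\lambda^j}.$$

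The last term is at most $\lambda$. Hence $e_j\le M^4(e_{j-1}+\lambda)$, and so $e_j\le2M^{4d}\lambda=2M^{-5}$ for all $j\le d$. ∎

**Lemma D.2.** *It holds that $\rho_J\ge1/2$.*

*Proof.* Let $j_0$ be the smallest admissible outcome of the selector. Every admissible $j\ge1$ has $\rho_j\ge\bar\rho_j\ge1/2$, so it suffices to prove $j_0=J$. Suppose that $j_0<J$. Admissibility then gives

$$\bar\rho_{j_0+1}\le4/5.\tag{10}$$

Let $\sigma_t$ be the law of the display at a uniform state of $X_t$. Let $c_t$ be its mean, counting nothing as $0$. Call $\sigma_t$ *regular* if it puts mass at least $1-\xi$ on a set of levels that are distinct modulo $4$ and at most $JD+6t$.

*Step 1: $\sigma_0$ is regular.* Let $j\ge1$ be admissible. At the relay $u_j$, bit reader $(jD\bmod4,i)$ has $z_1=\rho_j(\chi_{jD}(i)-1/2)$. Its only admissible outcome is therefore $\chi_{jD}(i)$.

By Lemma D.1, the hub displays $jD$ for an admissible $j$ with probability at least $1-\xi$. Since $D$ is odd, $\sigma_0$ is regular. Moreover, $c_0\ge j_0D-0.1$.

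*Step 2: regularity propagates.* Suppose that $\sigma_{t-1}$ is regular, where $1\le t\le L+1$. Consider a state of $X_t$, with $X_{L+1}=\{s_1\}$. Its level committee has $z_i=(c_{t-1}-i-1)/\bar K$, so the admissible outcomes are the same throughout $X_t$. Since $c_{t-1}\le JD+6(t-1)+0.1\le K+0.1$, each admissible $l$ satisfies

$$c_{t-1}-2.1<l\le\max\{0,\ c_{t-1}-0.9\}.\tag{11}$$

Suppose that the largest admissible $l$ is positive. By (11), levels above $l$ have mass at least $0.9/\bar K$ under $\sigma_{t-1}$. Hence one of the at most four levels in the definition of regularity, say $k>l$, has mass at least $1/(5\bar K)\ge6/M$. The other levels congruent to $k$ have total mass at most $\xi$. So the only admissible outcome of bit reader $(k\bmod4,i)$ is $\chi_k(i)$.

Let $G$ be the event that the outcome of the level committee is admissible and certified. Lemma D.1 now shows that $G$ has probability at least $1-\xi$ at each state of $X_t$. The same holds if $0$ is the only admissible outcome.

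For $t\le L$, the display on $G$ is $l$ or $l+6$, where $l$ takes at most two consecutive values. These levels are distinct modulo $4$, so $\sigma_t$ is regular.

Let $\phi_t$ be the probability that $G$ holds and the team misses its password, averaged over $X_t$. By (11),

$$c_t\ge(1-\xi)(c_{t-1}+3.9)-6\phi_t\ge c_{t-1}+3.8-6\phi_t.\tag{12}$$

*Step 3: the solvers rarely miss.* Let solver $i$ of team $e$ deviate as follows. At a work state $x$, it plays $w_{x,l}(i)$ for the admissible $l\equiv e\pmod2$, and acts arbitrarily if there is no such $l$. At the vault $v_j$, it plays $w_j(i)$.

The deviation changes no visitation probability outside the prize path. At vaults, and on $G$ at work states, it never lowers the probability of the prize. It raises this probability by $\alpha/(2\kappa)$ whenever it corrects a coordinate of the password in play. Outside $G$, it lowers the probability by at most the same amount.

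Sum the CCE conditions of the $2\kappa$ solvers, and use $q^\pi(x)\ge1/(4WL)$ for work states. We obtain

$$\frac1{4L}\sum_{t=1}^L\phi_t+\sum_jq^\pi(v_j)(1-\rho_j)\le\frac{4\kappa^2\varepsilon}{\alpha H_0}+2\kappa L\xi\le\frac1{40}.\tag{13}$$

*Step 4: contradiction.* By (12) and (13), $c_L\ge c_0+3.2L$. By (11), every admissible outcome at $s_1$ exceeds $j_0D+3.2L-2.2\ge(j_0+1)D$.

The episode therefore enters a gate $g_j$ with $j>j_0$ with probability at least $(1-\xi)/4$. By (7) and (10),

$$\sum_jq^\pi(v_j)(1-\rho_j)\ge\frac{1-\xi}4\left(\frac15-\frac\varepsilon\lambda\right)>\frac1{40}.$$

This contradicts (13). ∎

## E Proof of Theorem 5.2

Set

$$B=\left\lfloor\frac A{32\alpha^2}\right\rfloor,\qquad T_0=WLB,\qquad T=T_0\left\lfloor\frac{JD}6\right\rfloor.$$

Then $1/\varepsilon\le B\le AH^2/\varepsilon^2$ and $T\le M^2B$. We show that $T$ episodes do not suffice when the secrets are random.

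### E.1 Guessing one password

**Lemma E.1.** *Let $w$ be uniform on $[A]^\kappa$. An agent observes at most $B$ coins of the form (6), for adaptively chosen vectors $a$, and then names $C$ candidates. The probability that $w$ is among them is at most $C(3/4)^\kappa$.*

*Proof.* By a union bound, we may take $C=1$.

For $\kappa=1$, we compare with fair coins, as in Auer et al. (2002). The divergence of a fair coin from a coin of mean $1/2+\alpha$ is at most $4\alpha^2$. By Pinsker's and Jensen's inequalities, the success probability is at most

$$\frac1A+\sqrt{\frac{2B\alpha^2}A}\le\frac34.$$

For general $\kappa$, answer each query with $\kappa$ independent coins of means $\frac12+\alpha\mathbb 1\{a(i)=w(i)\}$. The agent can simulate (6) by choosing one of them at random. The posterior of $w$ is now a product over the coordinates.

Let $F_b(\mu)$ be the optimal success probability for one coordinate with posterior $\mu$ and $b$ queries left. Any query satisfies $\mathbb EF_{b-1}(\mu')\le F_b(\mu)$, where $\mu'$ is the updated posterior. The $\kappa$ updates are independent given the history and the query. So the product of these values over the coordinates is a supermartingale. It starts at no more than $(3/4)^\kappa$, and its final value bounds the conditional success probability. ∎

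### E.2 No secret is found early

Run any algorithm for $T$ episodes. Then append one fictitious step at $v_J$, with a joint action drawn from the output policy.

A hit of a key is *early* if its level was not displayed at any previous step. A hit of a password is *early* if at most $B$ lotteries for it were played at previous steps.

**Lemma E.2.** *With probability at least $0.97$, all of the following hold.*

1. *No hit is early.*
2. *At most $B$ episodes contain a probe.*
3. *Each work state is visited at most $B$ times in any $T_0$ consecutive episodes.*

*Proof.* Fix one secret and condition on all the others. A password affects the observations only through its lotteries and through tests for a hit. A key affects them only through displays of its level and through tests for a hit.

Simulate the interaction while declaring every test of this secret a miss, and record the tested values as candidates. For a password, stop just before drawing the result of its $(B+1)$-st lottery. For a key, stop just before revealing its first display.

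The simulation agrees with the real interaction up to the first hit. An early hit therefore places the secret among at most $HT+1$ candidates. By Lemma E.1, this has probability at most $(HT+1)(3/4)^\kappa$ for a password. For a key, it has probability at most $(HT+1)2^{-\kappa}$.

There are at most $M^2$ secrets. So item 1 fails with probability at most $M^5B(3/4)^\kappa\le A\varepsilon^{-3}(3/4)^\kappa\le0.01$.

The expected number of episodes with a probe is at most $TM\lambda\le B/100$. By Markov's inequality, item 2 fails with probability at most $0.01$.

Given the past, an episode visits a fixed work state with probability at most $1/(4WL)+M\lambda\le1/(3WL)$. By Chernoff's bound and a union bound, item 3 fails with probability at most $STe^{-B/4}\le0.01$. ∎

### E.3 Proof of the main lower bound

Assume the event of Lemma E.2. For $k\ge1$, let $\tau_k$ be the episode of the first hit of a secret of level at least $k$, and let $\tau_0=1$. We claim that

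$$\tau_{k+6}\le T\quad\Longrightarrow\quad\tau_{k+6}\ge\tau_k+T_0.\tag{14}$$

Consider the first step with a hit of level at least $k+6$.

- **The secret is not a key.** By item 1, its level would have been displayed at a previous step. Every display of a positive level comes with a hit of at least that level, which would be an earlier hit.

- **The secret is not a vault password.** Reaching $v_j$ without a probe requires a previous hit of a key of level at least $jD$. So all previous visits to this vault would have used probes. By item 2, the hit would be early.

The secret is therefore a work password $w_{x,l}$ with $l\ge k$. By item 1, more than $B$ lotteries for it have been played. Each of them required $l$ to be certified, so each took place in episode $\tau_k$ or later. Item 3 now gives (14).

Iterating (14) shows that no secret of level at least $JD$ is hit during the $T$ episodes. Thus $v_J$ was reached only through probes, at most $B$ times. By item 1, the fictitious step misses $w_J$.

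On the other hand, if the output is an $\varepsilon$-Markov CCE, then the fictitious step hits $w_J$ with conditional probability at least $1/2$, by Lemma D.2. The success probability, averaged over the secrets, is therefore at most $0.06$. The same bound holds for some fixed choice of the secrets.

It remains to choose $W$ and $J$. We have

$$T=\Omega\left(WJL^2\cdot\frac{H^2A}{\Lambda^4\varepsilon^2}\right).$$

**Acyclic games.** Take $W=\lfloor S/(4L)\rfloor$, and let $J$ be the largest number of the form $2^{d'}-1$ that is at most $S/(8d)$. The number of states is at most $WL+J(d+2)+H\le S$. Since $d=O(\Lambda)$,

$$T=\Omega\left(\frac{H^3S^2A}{\Lambda^5\varepsilon^2}\right).$$

**Layered games.** Let $W=J$ be the largest number of the form $2^{d'}-1$ that is at most $S/(8H)$. We replace the transitions that skip layers by waiting paths, on which there are no rewards and actions have no effect.

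We use one path for each gate and one for each vault. Three more paths lead to the prize, to the end of the episode, and to the uniform distribution on the hub and the relays. A final path serves all work states. It exits at each work layer with the conditional probability that makes its destination uniform.

This changes no value or visitation probability of an original state, so the argument above still applies. Each layer has at most $(2J+1)+(2J+4)\le S/H$ states, and

$$T=\Omega\left(\frac{H^2S^2A}{\Lambda^4\varepsilon^2}\right).$$

This completes the proof of Theorem 5.2. ∎
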